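\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{Assumption}{Independence Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{How Much Independence Does the Circular Law Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the circular law can fail for $n\times n$ matrices in which any $n^c$ rows are independent standard complex Gaussian vectors, where $c>0$ is a small absolute constant. The deterministic limiting spectral distributions of such matrices are exactly the probability measures on the unit disk whose logarithmic potential is everywhere at most that of the circular law. The point mass at the origin is one of them. In the other direction, the circular law holds for $k$-wise independent copies of a centered subgaussian variable of variance one, with independent real and imaginary parts, once $k/(n\log^2n)\to\infty$.
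\end{abstract}
\maketitle

\section{Introduction}

The circular law describes the eigenvalues of a large matrix with iid entries of mean zero and variance one: after division by $\sqrt n$, they are asymptotically uniform on the unit disk \cite{TV,BC}. Independence of the entries can be relaxed in several ways. The law holds for independent unconditional log-concave rows \cite{Ad}, for sign matrices with a given row sum \cite{NV}, and for unconditional log-concave or exchangeable arrays \cite{AC,ACW}. Decaying correlations are treated in \cite{AK}.

Connell and Patel \cite{CP} ask how far such relaxations can go. They impose two kinds of hypotheses. The first kind concerns the Kronecker moments $\E A_n^{\otimes k}$ and the lengths of rows and columns, and is used to obtain a Mar\v{c}enko--Pastur theorem. The second kind, used for the small singular values, consists of mutual independence of the rows and a geometric condition on their laws. This leaves a basic question. If the row laws are as regular as possible and a great many Kronecker moments are exactly right, is mutual independence still needed?

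We answer this using $k$-wise independence as the measure of dependence. Throughout, $\xi$ is a subgaussian variable with $\E\xi=0$ and $\E|\xi|^2=1$ whose real and imaginary parts are independent (either may vanish). Let $X_n$ be an $n\times n$ matrix of iid copies of $\xi$.

\begin{Assumption}
For $n\times n$ random matrices $A_n$ and integers $k_n$, we consider:
\begin{enumerate}
\item[(I1)] any $k_n$ rows of $A_n$ have the same joint law as $k_n$ rows of $X_n$;
\item[(I2)] any $k_n$ entries of $A_n$ are independent copies of $\xi$;
\item[(I3)] every monomial of degree at most $k_n$ in the entries and their conjugates has the same expectation for $A_n$ as for $X_n$.
\end{enumerate}
\end{Assumption}

Each condition implies the next. The weakest already gives the Mar\v{c}enko--Pastur law, and its analogue for every shift $A_n/\sqrt n-z$, when $k_n\to\infty$ at any rate. The eigenvalues behave very differently.

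Write $\mu_M$ for the spectral measure of a matrix $M$, $\D$ for the closed unit disk, and $\omega$ for the uniform probability measure on $\D$. Put $U_\mu(z)=\int\log|z-w|\,\mu(dw)$. Thus $U_\omega(z)$ equals $(|z|^2-1)/2$ on $\D$ and $\log|z|$ elsewhere. Define
\[
\mc M=\{\mu:\ \mu\text{ is a probability measure on }\D\text{ and }U_\mu\le U_\omega\text{ on }\C\}.
\]

\begin{theorem}\label{thm:main}
Let $\xi$ be a standard complex Gaussian variable. There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For every $\mu\in\mc M$ there are random matrices $A_n$ satisfying (I1) with $k_n=\lfloor n^c\rfloor$ such that $\mu_{A_n/\sqrt n}\to\mu$ weakly in probability.
\item[(b)] If $A_n$ satisfies (I3) with $k_n\to\infty$, and $\mu_{A_n/\sqrt n}$ converges weakly in probability to a deterministic probability measure $\mu$, then $\mu\in\mc M$.
\end{enumerate}
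\end{theorem}

So whenever $k_n\to\infty$ and $k_n\le n^c$, the set of possible deterministic limits is $\mc M$ under each of the three assumptions. This set contains $\delta_0$ and the uniform measure on any centered circle of radius at most $e^{-1/2}$. It also contains $\sum r_i^2\delta_{c_i}$ whenever disjoint disks with centers $c_i$ and radii $r_i$ fill $\D$ up to a null set.

A larger power of $n$ does restore the circular law.

\begin{theorem}\label{thm:pos}
For any $\xi$ as above, suppose that $A_n$ satisfies (I2), or just (I3), with $k_n/(n\log^2n)\to\infty$. Then $\mu_{A_n/\sqrt n}\to\omega$ weakly in probability.
\end{theorem}

\begin{remark}
For complex Gaussian entries, the order of entrywise independence that forces the circular law is therefore polynomial in $n$. We do not determine the exponent: our $c$ is small, and the range between $n^c$ and $n\log^2n$ remains open. The construction in Theorem \ref{thm:main}(a) uses unitary invariance, and we make no claim about it for other $\xi$.
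\end{remark}

It is well known that limits of $*$-moments do not determine limits of spectral measures \cite{Sn,BC}, and part (b) is a standard consequence of Weyl's inequalities. Han and Song \cite{HS} recently found sparse doubly stochastic variance profiles for which independent discrete entries give the limit $\delta_0$. The difficulty in part (a) is that the variance profile is flat, and that joint laws of polynomially many rows must be exactly Gaussian at finite $n$. Such a matrix cannot be told from a Ginibre matrix by its row laws or by any moment computation of degree up to $n^c$. The analogous program for $k$-wise independent random graphs was begun by Alon and Nussboim \cite{AN}. We know of no earlier result of this kind for the circular law.

Our construction starts from the Schur form of a Ginibre matrix, a diagonal matrix plus independent triangular noise. This is also the viewpoint of Dykema and Haagerup \cite{DH}. We replace each diagonal block of size about $n^{2/5}$ by a deterministic matrix with the desired spectrum. That matrix is built from slowly varying nilpotent weighted shifts, whose closeness to normal matrices goes back to Berg \cite{Be}. The main new step is an entrywise derivative bound for nonnegative polynomials in the Schur basis (Proposition \ref{prop:der}). It shows that the replacement raises the expectation of any such polynomial of low degree by a factor of at most $1+o(1)$.

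Section \ref{sec:sing} treats the singular values. Section \ref{sec:mom} constructs ensembles satisfying (I3), and Section \ref{sec:ind} upgrades them to (I1). Both theorems are proved in Section \ref{sec:proof}.

\section{Least Singular Value}\label{sec:sing}

Fix $z\in\C$, and set $W=A_n/\sqrt n-z$ and $W'=X_n/\sqrt n-z$. Singular values are ordered as $s_1\ge\dots\ge s_n$. In this section the constants $c,C>0$ may depend on $z$ and $\xi$.

The empirical measure of the $s_i(W')$ converges to a compactly supported measure $\varsigma_z$ that does not depend on $\xi$. Its even moments converge in $L^2$, and
\begin{equation}\label{eq:pot}
\int\log t\,\varsigma_z(dt)=U_\omega(z);
\end{equation}
see \cite{BC} and \cite[Lemma 3]{PZ}.

\begin{lemma}[Shifted Mar\v{c}enko--Pastur law]\label{lem:MP}
Assume (I3) with $k_n\to\infty$. Then $\frac1n\sum_i\varphi(s_i(W))\to\int\varphi\,d\varsigma_z$ in probability for every continuous $\varphi$ on $[0,\infty)$ of polynomial growth.
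\end{lemma}

\begin{proof}
Once $k_n\ge4j$, the mean and variance of $\frac1n\tr(WW^*)^j$ agree with those for $W'$. Apply the method of moments.
\end{proof}

With more moments we can reach the smallest singular value. Let $\mc N(\eta)$ be the number of $i$ with $s_i(W)\le\eta$.

\begin{proposition}\label{prop:small}
Assume (I3) with $n\le k=k_n\le n^2$. There is $\eta_*\asymp(kn)^{-1/2}$ such that, for large $n$,
\[
\P(s_n(W)\le\eta_*)\le C\sqrt{n/k}\,\log n,\qquad
\E\mc N(\eta)\le C(n\eta+\log n)\quad(\eta_*\le\eta\le1).
\]
\end{proposition}

\begin{proof}
We first collect three bounds for $W'$. The usual net argument gives $\P(\|W'\|>t)\le2e^{-cnt^2}$ for $t\ge C$. Together with \cite[Theorem 2]{PZ}, this yields
\[
\P(s_n(W')\le t)\le Cnt+Ce^{-cn}\qquad(t\ge0).
\]
For the intermediate singular values we follow \cite{TV}. Let $C\log n\le j\le n/2$, and let $W''$ consist of the first $n-j$ rows of $W'$. The mean of a given row and the other rows of $W''$ span a space of codimension at least $j$. By the Hanson--Wright inequality \cite{RV}, the given row is at distance at least $\frac12\sqrt{j/n}$ from this space, except with probability $2e^{-cj}$. When this holds for all rows, the negative second moment identity gives $\sum_is_i(W'')^{-2}\le4n^2/j$. Interlacing then gives $s_{n-2j+1}(W')\ge j/(2n)$. Hence, with probability at least $1-n^{-2}$, we have $s_{n-i}(W')\ge i/(4n)$ for all $C\log n\le i<n$. It follows that
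\begin{equation}\label{eq:iid}
\E\sum_i\min\Big(1,\frac{\eta^2}{s_i(W')^2}\Big)\le C\min(1,n\eta)\log n+Cn\eta+\frac Cn .
\end{equation}

Put $a=C_0\sqrt{k/n}$ with $C_0$ large. For odd $d\le k/2$ let $\eta=a/d$ and
\[
\psi(x)=\big(\eta\,\mathsf T_d(x/a)/x\big)^2,
\]
where $\mathsf T_d$ is the Chebyshev polynomial. This is an even nonnegative polynomial of degree less than $k$. Since $|\mathsf T_d(y)|=|\sin(d\arcsin y)|$ on $[-1,1]$, we have $\psi\ge4/\pi^2$ on $[0,\eta]$ and $\psi(x)\le\min(1,\eta^2/x^2)$ on $[0,a]$. For $x>a$ we have $\psi(x)\le(2x/a)^k$.

By (I3), the sums $\sum\psi(s_i(W))$ and $\sum\psi(s_i(W'))$ have equal expectations. The singular values of $W'$ above $a$ contribute at most
\[
2n\sum_{j\ge1}(2j+2)^ke^{-cC_0^2kj^2}\le ne^{-k}.
\]
So $\E\mc N(\eta)$ is at most a constant times the right side of \eqref{eq:iid}. Let $\eta_*$ correspond to the largest $d$. Markov's inequality gives the first claim. The second follows because for each $\eta\in[\eta_*,1]$ some $a/d$ lies in $[\eta,3\eta]$.
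\end{proof}

\section{Matching the Moments}\label{sec:mom}

From now on matrices are normalized. Let $G$ have iid complex Gaussian entries of variance $1/n$, let $\gamma$ be its law, and let $T$ be its strictly upper triangular part. A polynomial in a matrix means a polynomial in the entries and their conjugates. \emph{Invariant} means invariant under unitary conjugation. We write $d_W$ for the $1$-Wasserstein distance.

Fix $\mu\in\mc M$ and $0<\eps<1/10$. For a sufficiently small absolute constant $c_0>0$, set
\[
K=\lfloor n^{c_0}\rfloor,\qquad P=K^7,\qquad R=K^8,\qquad \ell=P\lceil n^{2/5}/P\rceil,\qquad L=\lfloor n/\ell\rfloor .
\]
In this section and the next, $c$ and $C$ are absolute constants that do not depend on $c_0$. We take $n$ large in terms of $\mu$ and $\eps$, so any constant depending on these is at most $K$. Only finitely many factors $K^C$ occur, and $c_0$ is chosen last so that all of them are below $n^{1/100}$.

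\begin{theorem}\label{thm:mom}
For large $n$ there is an invariant law $\nu$ on $n\times n$ matrices that has the same moments as $\gamma$ up to degree $K$ and satisfies
\[
\nu\{M:d_W(\mu_M,\mu)\le C\eps\}\ge1-\eps.
\]
\end{theorem}

\subsection{Polynomial Inequalities}

Let $\mc P_d$ be the polynomials in $z,\bar z$ of degree at most $d$, and let $\|q\|=\max_\D|q|$. Kellogg's form of Markov's inequality \cite{Ke} says that $q\in\mc P_d$ is $d^2\|q\|$-Lipschitz on $\D$. Looking near a maximum of $|q|$, we obtain
\begin{equation}\label{eq:nik}
\|q\|\le Cd^4\omega(|q|).
\end{equation}
For $q\in\mc P_d$, the notation $q\ge0$ refers to values on $\D$. A linear functional is \emph{real} if it is real on real-valued polynomials.

\begin{lemma}[Quadrature]\label{lem:quad}
Let $\phi$ be a real functional on $\mc P_d$ with $\phi(1)=1$ and $\phi(q)\ge\kappa\,\omega(q)$ for all $q\ge0$, where $\kappa>0$. For every $N\ge Cd^6/\kappa$ there are $\zeta_1,\dots,\zeta_N\in\D$ with $\phi(q)=\frac1N\sum q(\zeta_i)$ on $\mc P_d$.
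\end{lemma}

\begin{proof}
Being positive, $\phi$ is given by a probability measure on $\D$. Let $V$ be the space of real-valued $q\in\mc P_d$ with $\phi(q)=0$. Kane's theorem for path-connected spaces \cite[Theorem 4]{Ka} provides the points, not necessarily distinct, whenever
\[
N>(\dim V-1)\Big(1+\sup_{q\in V\setminus0}\frac{\max q}{|\min q|}\Big).
\]
Here $\dim V\le Cd^2$. Applying \eqref{eq:nik} to $q-\min q$ bounds the supremum by $Cd^4/\kappa$.
\end{proof}

For a matrix polynomial $p$, put
\[
O_\rho p(M)=\E p\big(\rho M+\sqrt{1-\rho^2}\,G\big),\qquad \tilde p=\int_0^1O_\rho p\,d\rho .
\]
The map $p\mapsto\tilde p$ preserves nonnegativity, invariance and the $\gamma$-mean, and does not raise the degree. Let $\nabla^jp$ be the array of all Wirtinger derivatives of order $j$, with the Euclidean norm.

\begin{lemma}\label{lem:bern}
If $p\ge0$ has degree at most $K$, then $|\nabla^jp|\le CK^2(CK^2\sqrt n)^j\,\tilde p$ everywhere, for $0\le j\le K$.
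\end{lemma}

\begin{proof}
We use real coordinates in which $G$ is a standard Gaussian vector; the change of coordinates accounts for the factor $n^{j/2}$. Fix $M$ and $\rho<1$. Let $q(G)=p(\rho M+\sqrt{1-\rho^2}\,G)$, and let $q_j$ be its Hermite component of degree $j$. Gaussian hypercontractivity gives $\|q_j\|_2\le K^{j/2}\|q\|_{1+1/K}$ and $\|q\|_2\le3^K\|q\|_1$. By H\"older's inequality the latter implies $\|q\|_{1+1/K}\le9\|q\|_1$. Since $|\E\nabla^jq|=\sqrt{j!}\,\|q_j\|_2$ and $q\ge0$,
\[
|\nabla^jO_\rho p(M)|\le9K^j(1-\rho^2)^{-j/2}O_\rho p(M).
\]
The array $\nabla^jO_\rho p(M)$ is a polynomial of degree at most $K$ in $\rho$, and it equals $\nabla^jp(M)$ at $\rho=1$. By Markov's inequality for polynomials, its norm is at least $\frac12|\nabla^jp(M)|$ on a subinterval of $[0,1]$ of length $1/(4K^2)$. On the left half of that interval $1-\rho^2\ge1/(8K^2)$. Integrate over this half.
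\end{proof}

\subsection{The Schur Form}

For invariant $p$ and $\lambda\in\C^n$ let $F_p(\lambda)=\E p(\diag\lambda+T)$. In the Schur decomposition of a Ginibre matrix, the strictly triangular part is distributed as $T$ and is independent of the eigenvalues $\lambda(G)$ \cite[Chapter 6]{HKPV}. Therefore
\begin{equation}\label{eq:schur}
\gamma(p)=\E F_p(\lambda(G)).
\end{equation}

\begin{lemma}\label{lem:sym}
If $p$ is invariant of degree at most $K$, then $F_p(\lambda)$ depends only on the sums $\sum_iq(\lambda_i)$ with $q\in\mc P_K$.
\end{lemma}

\begin{proof}
The matrices $\left(\begin{smallmatrix}z&t\\0&w\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}w&t\\0&z\end{smallmatrix}\right)$ are unitarily equivalent. Conditionally on $T_{i,i+1}$, conjugating coordinates $i,i+1$ by the corresponding unitary preserves the law of the other entries of $T$. So $F_p$ is symmetric in the pairs $(\lambda_i,\bar\lambda_i)$. A symmetric polynomial of degree at most $K$ is a polynomial in the mixed power sums of degree at most $K$.
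\end{proof}

Call $\lambda\in\C^n$ \emph{typical} if $|\frac1n\sum q(\lambda_i)-\omega(q)|\le K^{-5}\|q\|$ for all $q\in\mc P_{2K}$.

\begin{lemma}\label{lem:typ}
The vector $\lambda(G)$ is typical with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The eigenvalues form a determinantal process with a Hermitian kernel, and $\E\mu_G$ has density $\pi^{-1}\P(\mathrm{Poisson}(n|z|^2)<n)$ \cite{HKPV}. By Chernoff's bound, this differs from the density of $\omega$ by at most $e^{-n(|z|-1)^2}$. Moreover $\operatorname{Var}\mu_G(q)\le n^{-1}\E\mu_G(q^2)$ for real $q$.

Take a real orthonormal basis $(q_j)$ of $\mc P_{2K}$ in $L^2(\omega)$. By \eqref{eq:nik}, $\|q_j\|\le CK^2$. Comparison with the Chebyshev polynomial on a diameter gives $|q_j(z)|\le CK^2e^{3K\sqrt{|z|-1}}$ outside $\D$. Hence $\E|\mu_G(q_j)-\omega(q_j)|\le CK^2/\sqrt n$. There are $O(K^2)$ basis elements, and each coefficient of $q$ is at most $\|q\|$. So the failure probability is at most $CK^9/\sqrt n$.
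\end{proof}

Lemma \ref{lem:sym} will let us replace a typical $\lambda$ by a periodic list. Call $\mc Z=(z_1,\dots,z_P)\in\D^P$ \emph{admissible} if
\[
\frac1P\sum_aq(z_a)\ge(1-K^{-1/2})\,\omega(q)\qquad\text{for all }0\le q\in\mc P_{2K}.
\]
We fix an admissible $\mc Z$ until Subsection \ref{sub:end}. Applying \eqref{eq:nik} to $|q|^2$ gives
\begin{equation}\label{eq:norming}
\|q\|\le CK^2\max_a|q(z_a)|\qquad(q\in\mc P_K).
\end{equation}
Let $\Lambda$ be the $\ell\times\ell$ diagonal matrix that repeats $\mc Z$ periodically. Let $D=\Lambda\oplus\dots\oplus\Lambda\oplus0$ be the $n\times n$ matrix with $L$ copies of $\Lambda$. The indices of one copy of $\Lambda$ form a \emph{block}, and those of one copy of $\mc Z$ form a \emph{cell}. Each block has more than $K$ cells.

\subsection{Patterns and Loops}

Let $\mc W$ be the complex span of the words of length at most $K$ in two letters, including the empty word $1$. For a square matrix $M$ of any size, define $\tau_M\in\mc W^*$ by $\tau_M(w)=\tr w(M,M^*)$. This is additive under direct sums. Put $q_w(z)=w(z,\bar z)\in\mc P_K$.

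Let $\mc F$ be the space of functions on $\mc W^*$ spanned by the products $\tau\mapsto\prod_i\tau(w_i)$, where the $w_i$ are nonempty words of total length at most $K$. It is closed under the directional derivatives $\partial_\theta$, $\theta\in\mc W^*$. Every invariant polynomial of degree at most $K$ has the form $F(\tau_M)$ with $F\in\mc F$ \cite{Pr}.

Write $M^{(1)}=M$ and $M^{(2)}=M^*$. An \emph{edge} from $i$ to $j$ is a triple $(i,j,\alpha)$ with $\alpha\in\{1,2\}$; it stands for the Wirtinger derivative in $M^{(\alpha)}_{ij}$. A \emph{pattern} $H$ is a list of $|H|$ edges, and $\partial_H$ is the product of their derivatives. Put $H!=\prod_id_i!$, where $d_i$ edges leave $i$.

A \emph{loop} of length $j$ is a list $\Gamma=(\zeta_1,\alpha_1,\dots,\zeta_j,\alpha_j)$ of points $\zeta_i\in\C$ and labels $\alpha_i\in\{1,2\}$. It defines $\theta_\Gamma\in\mc W^*$ by
\[
\theta_\Gamma=\partial_{(1,2,\alpha_1)}\partial_{(2,3,\alpha_2)}\cdots\partial_{(j,1,\alpha_j)}\tau_M\big|_{M=\diag(\zeta_1,\dots,\zeta_j)} .
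\]
This functional vanishes on words shorter than $j$, and $\theta_\Gamma(w)$ lies in $\mc P_K$ as a function of each point. For diagonal $M_0$ and $F\in\mc F$,
\begin{equation}\label{eq:split}
\partial_HF(\tau_M)\big|_{M=M_0}=\sum_\pi\Big(\prod_{\Gamma\in\pi}\partial_{\theta_\Gamma}\Big)F(\tau_{M_0}).
\end{equation}
Here $\pi$ runs over the permutations of the edges of $H$ such that $\pi(e)$ starts where $e$ ends. There are at most $H!$ of them. Each cycle of $\pi$ is read as a loop by replacing its vertices with the diagonal entries of $M_0$.

To verify \eqref{eq:split}, first take a single trace. The derivative assigns the edges to distinct letters, replaces those letters by matrix units, and replaces the others by diagonal matrices. An assignment orders the edges cyclically, and it contributes only if each edge starts where the previous one ends. The assignments with a given cyclic order add up to $\theta_\Gamma(w)$. The chain rule, which sums over partitions of $H$, gives the general case.

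A pattern is \emph{internal} if each of its edges has both ends in a single block. It is \emph{spread} if it is internal, is a union of vertex-disjoint directed cycles, and has at most one vertex in each cell. For a spread pattern, \eqref{eq:split} has exactly one term. Every family of loops with points in $\mc Z$ and total length at most $K$ comes from a spread pattern in any prescribed block.

For a set $J$ of blocks, let $T_J$ be $T$ with the entries inside these diagonal blocks set to zero.

\begin{proposition}[Derivative bound]\label{prop:der}
Let $p\ge0$ be invariant of degree at most $K$. If $|J|\le K$ and $H$ is spread, then
\[
|\E\,\partial_Hp(D+T_J)|\le CK^2R^{|H|}\,\E\tilde p(D+T).
\]
\end{proposition}

The point is that the factors $\sqrt n$ of Lemma \ref{lem:bern} have disappeared.

\begin{proof}
Let $B=CK^2\E\tilde p(D+T)$, with $C$ chosen so that Lemma \ref{lem:bern} gives $|\E\nabla^jp(D+T)|\le B(CK^2\sqrt n)^j$.

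\emph{Step 1: spread patterns at $D+T$.} We claim that
\begin{equation}\label{eq:step1}
|\E\,\partial_Hp(D+T)|\le2BR^{|H|}\qquad\text{for spread }H.
\end{equation}
We may assume $1\le j=|H|\le K$. The $j$ vertices lie in $j$ of the $N=L\ell/P$ cells. Let $g_0,\dots,g_j$ be the numbers of unused cells before, between and after them, so that $\sum g_u=N-j$. Move the vertices to other cells, keeping their order and their places within cells. The moved pattern need not be internal. This defines a function $\Phi(g)=\E\,\partial_{H(g)}p(D+T)$.

The function $\Phi$ is a polynomial of degree at most $K$. Indeed, $p$ is a combination of products of traces, and each product is a sum of monomials over at most $K$ indices. The contribution of an index tuple is determined by three pieces of data: the relative order, with ties, of its cells and the marked cells; the places of its indices within cells; and the values of any indices in the final zero block. The number of tuples with given data is $\prod_u\binom{g_u}{m_u}$ for some $m_u$ with $\sum m_u\le K$.

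Let $\Phi_*$ be the maximum of $|\Phi|$ on the real simplex $\{g\ge0:\sum g_u=N-j\}$. Shrink the simplex by the factor $1/(4K^2)$ toward a maximizer. By Markov's inequality along segments, $|\Phi|\ge\Phi_*/2$ on the shrunken simplex. In the coordinates $g_1,\dots,g_j$ it contains a cube of side $(N-j)/(4K^2j)$, hence at least $(N/8K^3)^j$ integer points. Different integer points give different entries of $\E\nabla^jp(D+T)$. Therefore
\[
\Phi_*\le2B\big(CK^2\sqrt n\,\sqrt{8K^3/N}\big)^j\le2B(CK^7)^j\le2BR^j .
\]

\emph{Step 2: removing the noise.} Let $\Xi$ be the maximum of $|\E\,\partial_Hp(D+T)|/(H!\,R^{|H|})$ over all internal patterns. It is finite, since patterns longer than $K$ give zero. For $|J|\le K$ put
\[
\mc L_J=\frac1n\sum\partial_{(i,j,1)}\partial_{(j,i,2)},
\]
summed over the at most $K\ell^2$ pairs $i<j$ that lie in a common block of $J$. Gaussian integration gives $\E q(D+T_J)=\E(e^{-\mc L_J}q)(D+T)$ for every polynomial $q$. Among patterns of length at most $K$, adding two edges multiplies $H!\,R^{|H|}$ by at most $K^2R^2$. Since $\exp(K^3R^2\ell^2/n)\le5/4$, every internal $H$ satisfies
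\begin{equation}\label{eq:step2}
|\E\,\partial_Hp(D+T_J)-\E\,\partial_Hp(D+T)|\le\tfrac14\Xi\,H!\,R^{|H|}.
\end{equation}

\emph{Step 3: splitting vertices.} Choose $H$ attaining $\Xi$ with $|H|\le K$, and let $J$ be the set of blocks it meets. Replace those diagonal blocks of $D+T$ by variable matrices and take the expectation of $p$. The result is invariant in each of these matrices separately, because the rectangular Gaussian blocks are unitarily invariant. Apply \eqref{eq:split} in each block, and realize each family of loops by a spread pattern. This writes $\E\,\partial_Hp(D+T_J)$ as a sum of at most $H!$ terms $\E\,\partial_{H'}p(D+T_J)$, with $H'$ spread and $|H'|=|H|$.

Now use \eqref{eq:step2} for $H$ and each $H'$, and \eqref{eq:step1} for each $H'$. We get $\Xi\le\frac14\Xi+2B+\frac14\Xi$, so $\Xi\le4B$. A last application of \eqref{eq:step2} proves the proposition.
\end{proof}

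\subsection{Nearly Normal Blocks}

Proposition \ref{prop:der} tells us how to measure errors. For an operator $\mc D$ on $\mc F$, consider all representations $\mc D=\sum_sa_s\mc D_s$ in which $\mc D_s$ is a product, possibly empty, of operators $\partial_{\theta_\Gamma}$ with points in $\mc Z$ and total length $j_s$. Let $\|\mc D\|_*$ be the infimum of $\sum|a_s|R^{j_s}$. This quantity is subadditive and submultiplicative. Products with $j_s>K$ vanish on $\mc F$ and may be discarded.

We abbreviate $\|\theta\|_*=\|\partial_\theta\|_*$. By \eqref{eq:norming} and duality, evaluation on $\mc P_K$ at a point of $\D$ is a combination of evaluations on $\mc Z$ with total coefficient mass at most $CK^2$. Thus
\begin{equation}\label{eq:loop}
\|\theta_\Gamma\|_*\le K^{11j}\qquad\text{for every loop of length $j$ with points in }\D.
\end{equation}
A special role is played by
\[
h(\zeta,\zeta')=\theta_{(\zeta,1,\zeta',2)},\qquad h_{aa'}=h(z_a,z_{a'}).
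\]
The functional $h(\zeta,\zeta')$ is the coefficient of $|t|^2$ in $\tau_M$ for $M=\left(\begin{smallmatrix}\zeta&t\\0&\zeta'\end{smallmatrix}\right)$.

Let $T'$ be one $\ell\times\ell$ diagonal block of $T$. Put
\[
\vartheta=\frac1n\sum_{i<j\le\ell}h(\Lambda_{ii},\Lambda_{jj})=\sum_{a,a'}v_{aa'}h_{aa'},\qquad\text{where}\quad\frac{\ell^2}{3P^2n}\le v_{aa'}\le\frac{\ell^2}{P^2n}.
\]
In particular $\|\vartheta\|_*\le1$. The next lemma says that the noise in a block acts almost as a translation by $\vartheta$.

\begin{lemma}\label{lem:noise}
There is an operator $\mc D$ with $\E F(\tau_{\Lambda+T'})=\mc DF(\tau_\Lambda)$ for all $F\in\mc F$ and $\|\mc D-e^{\partial_\vartheta}\|_*\le K^Cn^{-4/5}$.
\end{lemma}

\begin{proof}
Expand $\exp(\frac1n\sum_{i<j}\partial_{(i,j,1)}\partial_{(j,i,2)})$ and apply \eqref{eq:split} to each term. This defines $\mc D$. A list of $r$ disjoint pairs contributes the same term to $\mc D$ and to $e^{\partial_\vartheta}$. There are at most $2r^2\ell^{2r-1}$ other lists, and none if $r\le1$. Each contributes at most $(KR)^{2r}/(r!\,n^r)$ in norm to either operator. The difference is therefore at most
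\[
\sum_{r\ge2}\frac{4r^2}{r!\,\ell}\Big(\frac{K^2R^2\ell^2}n\Big)^r\le K^C\frac{\ell^3}{n^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:near}
Let $M_0$ be a normal matrix of size at most $3K^2$ with spectrum in $\D$, and let $\|M-M_0\|\le\eta\le n^{-1/4}$. Then
\begin{equation}\label{eq:dec}
\tau_M(w)=\phi(q_w)+\sum_{a,a'}\beta_{aa'}h_{aa'}(w)+\varrho(w),
\end{equation}
where $\phi$ is a real functional on $\mc P_K$, the $\beta_{aa'}$ are real, $\varrho(1)=0$, and
\[
|\phi(q)-\tr q(M_0)|\le K^C\eta\|q\|,\qquad\sum|\beta_{aa'}|\le K^C\eta^2,\qquad\|\varrho\|_*\le K^C\eta^3 .
\]
\end{lemma}

\begin{proof}
We may take $M_0$ diagonal. Let $\tau_j$ be the term of order $j$ in the Taylor expansion of $\tau_M$ at $M_0$. For $j\ge1$, \eqref{eq:split} writes it as a combination of loops of length $j$ with coefficient mass at most $(6K^2\eta)^j$. By \eqref{eq:loop}, $\varrho=\sum_{j\ge3}\tau_j$ has the stated properties. Also $|\tau_1(w)|\le K^C\eta\|q_w\|$.

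We claim that every loop of length two with points in $\D$ satisfies
\[
|\theta_\Gamma(w)|\le K^C\big(\|q_w\|+\max_{a,a'}|h_{aa'}(w)|\big).
\]
If the two labels differ, $\theta_\Gamma$ is a value of $h$, and the claim follows from \eqref{eq:norming}. For equal labels, treat $M^{(1)},M^{(2)}$ as independent $2\times2$ matrices. The trace of $w$ is invariant under simultaneous conjugation by $\exp(tE_{21})$, so it is annihilated by
\[
\sum_{\alpha'}\Big[\big(M^{(\alpha')}_{11}-M^{(\alpha')}_{22}\big)\partial_{(2,1,\alpha')}+M^{(\alpha')}_{12}\big(\partial_{(2,2,\alpha')}-\partial_{(1,1,\alpha')}\big)\Big].
\]
Apply $\partial_{(1,2,\alpha)}$ at $\diag(\zeta,\zeta')$ to get
\[
(\zeta-\zeta')\,\theta_{(\zeta,\alpha,\zeta',1)}+(\bar\zeta-\bar\zeta')\,\theta_{(\zeta,\alpha,\zeta',2)}=\theta_{(\zeta,\alpha)}-\theta_{(\zeta',\alpha)}.
\]
This gives the claimed bound for $(\zeta-\zeta')\theta_{(\zeta,1,\zeta',1)}(w)$, uniformly on $\D^2$. That polynomial in $\zeta$ vanishes at $\zeta'$, so Kellogg's inequality lets us divide by $\zeta-\zeta'$ at a cost of $CK^2$. The labels $(2,2)$ are handled in the same way. The claim follows, and hence
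\[
|(\tau_1+\tau_2)(w)|\le K^C\eta\|q_w\|+K^C\eta^2\max|h_{aa'}(w)|.
\]
On formally self-adjoint $w$, the quantities $(\tau_1+\tau_2)(w)$, $q_w$ and $h_{aa'}(w)$ are real. The real Hahn--Banach theorem, applied to the image of $w\mapsto(q_w,(h_{aa'}(w)))$, now gives $\phi$ and $\beta$. Extend \eqref{eq:dec} by complex linearity.
\end{proof}

\subsection{Planting the Spectrum}

Let $\mathfrak m$ be the uniform measure on the unit circle. For $b:[0,1]\to[0,1]$, let $\mathfrak m_b$ be the law of $b(x)\zeta$, where $x$ is uniform on $[0,1]$ and $\zeta\sim\mathfrak m$ is independent. The assumption $\mu\in\mc M$ enters only through the following lemma. Its first half is a version of the approximation of Jensen measures by analytic disks in \cite{Po,BS}.

\begin{lemma}\label{lem:disks}
There are a Lipschitz function $b:[0,1]\to[0,1]$ with $b(0)=0$ and an integer $d$, both depending only on $\mu$ and $\eps$, with the following property. For large $K$ there is a list $\mc E$ of at most $K^{22}$ holomorphic polynomials $f:\D\to\D$ of degree at most $d$ such that
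\[
d_W\Big(\frac1{|\mc E|}\sum_{f\in\mc E}\delta_{f(0)},\mu\Big)\le4\eps,\qquad
\frac1{|\mc E|}\sum_{f\in\mc E}\mathfrak m_b(q\circ f)\le(1+7\eps)\,\omega(q)\quad(0\le q\in\mc P_K).
\]
\end{lemma}

\begin{proof}
Let $\Omega=\{|z|<1+\eps\}$. Outside $\D$, the function $U_\omega-U_\mu$ is harmonic and nonnegative, and it vanishes at infinity. So it is zero there. Consequently $\mu$ and $\omega$ have the same holomorphic moments, and they agree on functions harmonic near $\D$. By the Riesz decomposition, a bounded subharmonic $u$ on $\Omega$ is, near $\D$, a harmonic function plus the potential of a finite positive measure. Fubini's theorem and $U_\mu\le U_\omega$ now give $\mu(u)\le\omega(u)$.

Consider the pairs $(\delta_{f(0)},f_*\mathfrak m)$, where $f$ is a polynomial with $f(\D)\subset\Omega$. We claim that their weakly closed convex hull contains $(\mu,\omega)$. Otherwise there are real $\psi,\varphi\in C(\overline\Omega)$ with $\mu(\psi)>\omega(\varphi)$ and $\psi(f(0))\le\mathfrak m(\varphi\circ f)$ for all such $f$. Poletsky's theorem \cite{Po} states that
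\[
u(z)=\inf\{\mathfrak m(\varphi\circ f):\ f\text{ holomorphic near }\D,\ f(\D)\subset\Omega,\ f(0)=z\}
\]
is subharmonic on $\Omega$. By Taylor approximation, polynomials suffice in this infimum. Thus $\psi\le u\le\varphi$, which contradicts $\mu(u)\le\omega(u)$.

Fix a smooth probability density $\chi$ supported in $\eps\D$. By the claim, we can choose polynomials $f_1,\dots,f_r$ and then $b(x)=\min(1,x/\eps')$, with $\eps'$ small, so that two conditions hold. First, $\frac1r\sum\delta_{f_j(0)}$ is within $\eps$ of $\mu$. Second, $\sigma=\frac1r\sum(f_j)_*\mathfrak m_b$ is so close to $\omega$ that $\sigma*\chi\le(1+\eps)/\pi$ everywhere. After dilation by $1/(1+2\eps)$, the measure $\sigma*\chi$ is at most $(1+6\eps)\omega$.

Finally, rounding on a grid of mesh $K^{-7}$ gives $K^{21}$ points $y_i\in\eps\D$ whose empirical measure is within $CK^{-7}$ of $\chi$ in $d_W$. Let $\mc E$ consist of all $(f_j+y_i)/(1+2\eps)$. By Kellogg's inequality and \eqref{eq:nik}, the rounding changes the integral of $q\ge0$ by at most $CK^{-5}\|q\|\le CK^{-1}\omega(q)$.
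\end{proof}

\begin{proposition}[Replacement of one block]\label{prop:block}
There is a deterministic $\ell\times\ell$ matrix $M_*$ with spectrum in $\D$ and $d_W(\mu_{M_*},\mu)\le C\eps$ such that
\[
F(\tau_{M_*})-\E F(\tau_{\Lambda+T'})=\sum_Ha_H\,\partial_HF(\tau_M)\big|_{M=\Lambda}\qquad(F\in\mc F).
\]
The sum is over spread patterns in the block, the $a_H$ do not depend on $F$, and $\sum|a_H|R^{|H|}\le K^Cn^{-4/5}$.
\end{proposition}

\begin{proof}
We build $M_*=M_1\oplus M_2\oplus M_3$. The first summand carries the spectrum, the second imitates the noise, and the third corrects the mixed power sums.

\emph{The first summand.} Take $b,d,\mc E$ from Lemma \ref{lem:disks}. Put
\[
\ell_0=\Big\lfloor\frac{(1-8\eps)\ell}{2|\mc E|}\Big\rfloor,\qquad b_s=b\Big(\frac{s-1}{\ell_0}\Big),\qquad m=K^2>Kd.
\]
For $1\le s\le t\le\ell_0$, let $Y_{s,t}$ be the cyclic weighted shift of size $2(t-s+1)$ with successive weights $b_s,\dots,b_t,b_t,\dots,b_s$. Since $b_1=0$, the matrix $Y=Y_{1,\ell_0}$ is nilpotent. So $f(Y)$ has the single eigenvalue $f(0)$. Define $M_1=\bigoplus_{f\in\mc E}f(Y)$.

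Consider a word of length less than $m$ in a cyclic weighted shift of size greater than $m$. Its trace is the sum, over all cyclic windows of $m$ consecutive weights, of a fixed function of the window. Passing from $Y_{s,t}$ to $Y_{s,t+1}$ inserts two weights between the two copies of $b_t$. If $s\le t-m$, the windows created and destroyed do not depend on $s$. Telescoping gives the exact identity
\begin{equation}\label{eq:tele}
\tau_{f(Y)}=\tau_{f(Y_{1,m+1})}+\sum_{t=m+1}^{\ell_0-1}\big(\tau_{f(Y_{t-m,t+1})}-\tau_{f(Y_{t-m,t})}\big).
\end{equation}
In the two shifts indexed by $t$, replace all weights by $b_t$. In $Y_{1,m+1}$, replace them by $b_{m+1}$. This moves each matrix on the right side of \eqref{eq:tele} by at most $K^C/\ell$ in norm, to a normal matrix with spectrum in $\D$. Because the sizes exceed $Kd$, the normalized trace of $q\in\mc P_K$ at this normal matrix is $\int q(f(b_t\zeta))\,\mathfrak m(d\zeta)$. The two sizes indexed by $t$ differ by $2$. So the signed sum of the traces of $q$ is a Riemann sum, equal to $2\ell_0\,\mathfrak m_b(q\circ f)+O(K^C\|q\|)$.

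Apply Lemma \ref{lem:near} to every term of \eqref{eq:tele} and sum over $f$. There are at most $\ell$ terms in all. We obtain a decomposition \eqref{eq:dec} of $\tau_{M_1}$, with data $\phi_1,\beta,\varrho_1$ satisfying
\begin{equation}\label{eq:M1}
\phi_1(q)\le(1-\eps)\ell\,\omega(q)+K^C\|q\|\quad(q\ge0),\qquad\sum|\beta_{aa'}|\le\frac{K^C}\ell,\qquad\|\varrho_1\|_*\le\frac{K^C}{\ell^2}.
\end{equation}

\emph{The second summand.} We have $v_{aa'}\ge K^{-C}n^{-1/5}$ and $|\beta_{aa'}|\le K^Cn^{-2/5}$, so $v_{aa'}>|\beta_{aa'}|$. Put $u=\lfloor\ell/P^3\rfloor$. Let $M_2$ be the direct sum, over all $(a,a')$, of $u$ copies of
\[
\begin{pmatrix}z_a&t_{aa'}\\0&z_{a'}\end{pmatrix},\qquad t_{aa'}^2=\frac{v_{aa'}-\beta_{aa'}}u\le K^C\frac\ell n .
\]
Its size is at most $2\ell/P$. The traces of these $2\times2$ matrices are even in $t_{aa'}$. Their Taylor terms of order four and higher are bounded by \eqref{eq:loop}, as in Lemma \ref{lem:near}. Writing $\phi_2(q)$ for the sum of $q$ over the diagonal of $M_2$, we get
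\[
\tau_{M_2}(w)=\phi_2(q_w)+\sum(v_{aa'}-\beta_{aa'})h_{aa'}(w)+\varrho_2(w),\qquad\|\varrho_2\|_*\le K^C\frac{\ell^3}{n^2}.
\]

\emph{The third summand.} Let $\phi_3(q)=\tr q(\Lambda)-\phi_1(q)-\phi_2(q)$. Then $\ell_3=\phi_3(1)$ is $\ell$ minus the sizes of $M_1$ and $M_2$. For $q\ge0$, admissibility, \eqref{eq:M1} and \eqref{eq:nik} give
\[
\phi_3(q)\ge\Big((\eps-K^{-1/2})\ell-K^C-CK^4\frac\ell P\Big)\omega(q)\ge\frac{\eps\ell}2\,\omega(q).
\]
In particular $\eps\ell/2\le\ell_3\le\ell$. Lemma \ref{lem:quad}, applied to $\phi_3/\ell_3$, provides a diagonal matrix $M_3$ of size $\ell_3$ with entries in $\D$ and $\tr q(M_3)=\phi_3(q)$ on $\mc P_K$.

\emph{Conclusion.} The summand $M_1$ has size at least $(1-9\eps)\ell$, so $d_W(\mu_{M_*},\mu)\le C\eps$. By construction,
\[
\tau_{M_*}=\tau_\Lambda+\vartheta+\varrho,\qquad\|\varrho\|_*\le K^C(\ell^{-2}+\ell^3n^{-2})\le K^Cn^{-4/5}.
\]
Thus $F(\tau_{M_*})=e^{\partial_\vartheta}e^{\partial_\varrho}F(\tau_\Lambda)$. By Lemma \ref{lem:noise} and submultiplicativity, $\|e^{\partial_\vartheta}e^{\partial_\varrho}-\mc D\|_*\le K^Cn^{-4/5}$. Take a representation of this operator within twice that bound, and realize each product of loops by a spread pattern.
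\end{proof}

\subsection{Proof of Theorem \ref{thm:mom}}\label{sub:end}

Let $\lambda$ be typical. On $\mc P_{2K}$ define
\[
\phi(q)=\frac1{L\ell}\Big(\sum_iq(\lambda_i)-(n-L\ell)q(0)\Big).
\]
Then $\phi(1)=1$ and $|\phi(q)-\omega(q)|\le2K^{-5}\|q\|$. By \eqref{eq:nik}, $\phi(q)\ge(1-C/K)\omega(q)$ for $q\ge0$. Lemma \ref{lem:quad} represents $\phi$ by a list $\mc Z$ of $P$ points, and this list is admissible. The associated matrix $D$ has the same mixed power sums as $\lambda$ up to degree $2K$. So, for invariant $p\ge0$ of degree at most $K$, Lemma \ref{lem:sym} gives
\[
\E p(D+T)=F_p(\lambda),\qquad\E\tilde p(D+T)=F_{\tilde p}(\lambda).
\]

Let $A_\lambda$ be obtained from $D+T$ by replacing all $L$ diagonal blocks with $M_*$. It is block triangular, so $d_W(\mu_{A_\lambda},\mu)\le C\eps$ always holds.

In each block, write $\delta_{M_*}$ as the law of $\Lambda+T'$ plus a signed measure of total mass zero. Expand the product over blocks according to the set $J$ where the signed measure is chosen. The empty set contributes $F_p(\lambda)$ to $\E p(A_\lambda)$. Sets with $|J|>K$ contribute nothing, since each monomial of $p$ misses one of their blocks. For any other $J$, the expectation over the remaining entries is invariant in each block of $J$. We may therefore apply Proposition \ref{prop:block} in each of them. A union of spread patterns from different blocks is spread, so Proposition \ref{prop:der} applies to every resulting term. Since $L\le n^{3/5}$, we find
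\begin{align*}
|\E p(A_\lambda)-F_p(\lambda)|&\le CK^2\big((1+K^Cn^{-4/5})^L-1\big)F_{\tilde p}(\lambda)\\
&\le n^{-1/6}F_{\tilde p}(\lambda).
\end{align*}

The mean of an integrable random vector in a finite-dimensional space lies in the convex hull of its range. Hence some finitely supported law on typical vectors gives every $F_p$ the same mean as $\lambda(G)$ conditioned to be typical. Draw $\lambda$ from this law, and let $\nu_1$ be the law of a Haar unitary conjugate of $A_\lambda$. Both $F_p$ and $F_{\tilde p}$ are nonnegative. So \eqref{eq:schur} and Lemma \ref{lem:typ} give
\begin{equation}\label{eq:dom}
\nu_1(p)\le\frac{1+n^{-1/6}}{\P(\lambda(G)\text{ is typical})}\,\gamma(p)\le(1+\eps)\gamma(p).
\end{equation}
Averaging over conjugation extends this to all $p\ge0$ of degree at most $K$.

It remains to use the standard duality between moments and nonnegative polynomials (compare \cite{Ba}). By \eqref{eq:dom}, the functional $\eps^{-1}(\gamma-(1-\eps)\nu_1)$ is strictly positive on every nonzero $p\ge0$ of degree at most $K$. It thus lies in the interior of the dual cone, which is the closure of the convex cone generated by point evaluations. In finite dimensions, a convex set contains the interior of its closure. So this functional is represented by a probability measure $\nu_2$, which we may average over conjugation. Take $\nu=(1-\eps)\nu_1+\eps\nu_2$.\qed

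\section{From Moments to Independent Rows}\label{sec:ind}

We keep $K=\lfloor n^{c_0}\rfloor$ and set $k=\lfloor K^{1/5}\rfloor$ and $r=k+2$.

\begin{proposition}\label{prop:ind}
Let $\nu$ be an invariant law with the same moments as $\gamma$ up to degree $K$. There is a law $\nu^\sharp$ under which any $k$ rows have the same joint law as under $\gamma$, and whose total variation distance from $\nu$ is $o(1)$, uniformly in $\nu$.
\end{proposition}

We first show that small corners have almost the correct density. Moments control the low frequencies of their characteristic functions, as in \cite{H+}, and Haar conjugation controls the high frequencies. We then remove the remaining error in the manner of Alon, Goldreich and Mansour \cite{AGM}.

Call $M$ \emph{regular} if $\|M\|\le C_1$ and the Gram matrix of $I,M,M^*,MM^*-I$, for the inner product $\frac1n\tr(AB^*)$, has all eigenvalues at least $1/2$. For a large absolute $C_1$,
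\begin{equation}\label{eq:reg}
\nu(M\text{ is not regular})\le e^{-K},
\end{equation}
and likewise for $\gamma$. Indeed, for $s=\lfloor K/2\rfloor$ we have $\E\tr(GG^*)^s\le nC^s$, which handles the norm. Each entry of the Gram matrix differs from that of the identity by a polynomial of degree at most four with $L^2(\gamma)$ norm $O(1/n)$. For $s=\lfloor K/8\rfloor$, hypercontractivity bounds its absolute moment of order $2s$ by $(CK^2/n)^{2s}$. All these moments are shared by $\nu$. Let $\nu_0$ and $\gamma_0$ be the restrictions of $\nu$ and $\gamma$ to regular matrices.

For a set $S$ of $r$ indices, let $Z_S\in\mathbb R^{3r^2}$ list the real coordinates of the $S\times S$ corners of $\sqrt n\,M$ and of the Hermitian matrix $\sqrt n(MM^*-I)$.

We will need a crude lower bound on Wishart densities. Let $V$ be an $n'\times r'$ submatrix of $G$, where $n-r\le n'\le n$ and $r'\le r$. Then
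\begin{equation}\label{eq:wish}
\sqrt n(V^*V-I)\text{ has density at least }e^{-Ck^4}\text{ on the ball }\|w\|_\HS\le3k^2.
\end{equation}
To see this, note that the logarithm of the density is a constant plus $(n'-r')\log\det(I+w/\sqrt n)-\sqrt n\tr w$. This varies by $O(k^4)$ on the ball. The ball has probability at least $1/2$ by Chebyshev's inequality, and volume at most $(6k^2)^{r^2}$.

\begin{lemma}\label{lem:dens}
Every subvector of $Z_S$ has densities under $\nu_0$ and $\gamma_0$, and they differ by at most $e^{-cK}$ everywhere.
\end{lemma}

\begin{proof}
A linear form $t\cdot Z_S$ can be written as
\[
\sqrt n\tr\big(t_1M_{S\times S}+t_1^*(M^*)_{S\times S}+t_2(MM^*-I)_{S\times S}\big),
\]
with $t_2$ Hermitian and $\|t_1\|_\HS+\|t_2\|_\HS\asymp|t|$.

\emph{Low frequencies.} Under $\gamma$, the part linear in $M$ is Gaussian. After diagonalizing $t_2$, the quadratic part is a weighted sum of independent centered exponential variables. Thus $\|t\cdot Z_S\|_{2s}\le C\sqrt s\,|t|$ for $s\le n$. Take $s=\lfloor K/4\rfloor$. By Taylor's theorem and \eqref{eq:reg}, the Fourier transforms under $\nu_0$ and $\gamma_0$ differ by at most $2(C|t|^2/s)^s+2e^{-K}$. This is at most $e^{-cK}$ when $|t|^2\le c'K$, for a small absolute $c'$.

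\emph{High frequencies.} Fix a regular $M$. The corners of a Haar conjugate of $M$ are $V_0^*MV_0$ and $V_0^*(MM^*-I)V_0$, where $V_0$ is a Haar $n\times r$ isometry. Temporarily replace $V_0$ by an $n\times r$ submatrix $V$ of $G$, and call the resulting vector $\tilde Z$. Put $\Sigma=\sqrt n(V^*V-I)$.

The joint characteristic function of $(\tilde Z,\Sigma)$ at $(t,t_3)$, with $t_3$ Hermitian, has modulus $\det(1+\mc H^2/n)^{-1/2}$. Here $\mc H$ is the Hermitian operator
\[
V\mapsto MVt_1+M^*Vt_1^*+(MM^*-I)Vt_2+Vt_3 .
\]
Let $x=|t|^2+\|t_3\|_\HS^2$. Regularity gives $\|\mc H\|^2\le Cx$ and $\|\mc H\|_\HS^2\ge cnx$. By concavity of the logarithm, the modulus is at most $(1+x/n)^{-cn}$.

The polar decomposition $V=V_0(V^*V)^{1/2}$ has independent factors, with $V_0$ Haar. So the conditional characteristic function of $\tilde Z$ given $\Sigma=w$ is continuous in $w$, and at $w=0$ it is the one we want. Invert the Fourier transform in $t_3$ at $w=0$, and divide by the density in \eqref{eq:wish}. The integral of $(1+|y|^2/n)^{-cn}$ over a space of dimension $O(r^2)$ is at most $C^{r^2}$. Hence, with a smaller $c$,
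\[
|\E e^{it\cdot Z_S(UMU^*)}|\le e^{Ck^4}(1+|t|^2/n)^{-cn},
\]
where $U$ is Haar unitary. By invariance, the same bound holds for the Fourier transforms under $\nu_0$ and $\gamma_0$.

Now integrate the difference of the transforms over the relevant coordinate subspace, splitting at $|t|^2=c'K$. The result is at most $e^{Ck^4-cK}$. This suffices because $k^5\le K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ind}]
Let $Q$ be the event that all real coordinates of $\sqrt n\,M$ and $\sqrt n(MM^*-I)$ lie in $[-k,k]$. For a set $J$ of at most $k$ indices, let $M_J$ denote the corresponding rows. Let $u_J$ be the density of the $M_J$-marginal of the signed measure $\nu_0|_Q-\gamma_0|_Q$ with respect to the Gaussian law of $M_J$. We show that it exists and that
\begin{equation}\label{eq:uJ}
\|u_J\|_\infty\le Cn^2e^{-ck^2}.
\end{equation}

Let $Q_J$ consist of those conditions in $Q$ that involve only $M_J$. Both marginals vanish off $Q_J$. Each of the other $O(n^2)$ conditions has the form $|y|\le k$, where $y$ is a coordinate of $Z_S$ for some $S\supset J$ of size $r$. Fix such $y$ and $S$. Let $Z'$ be the subvector of $Z_S$ that records $M_{J\times S}$ and $(MM^*-I)_{J\times J}$.

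Conjugation by a unitary acting on the coordinates outside $S$ preserves $Z_S$, $\nu_0$, $\gamma_0$ and $\gamma$. It acts on $M_J$ by right multiplication, and the orbits are the level sets of $Z'$. An invariant measure for a compact group is uniform on each orbit. Therefore the relative density of the $M_J$-marginal of $\nu_0$ is the density of $Z'$ under $\nu_0$ divided by its density under $\gamma$. The same holds for $\gamma_0$, and for the restrictions of $\nu_0$ and $\gamma_0$ to $\{|y|>k\}$.

On $Q_J$, the density of $Z'$ under $\gamma$ is at least $e^{-Ck^4}$. For the Gaussian entries of $\sqrt n\,M_{J\times S}$ this is immediate. Given these entries, the remaining part is a Wishart variable as in \eqref{eq:wish}, translated by a matrix of Hilbert--Schmidt norm at most $Ck^4/\sqrt n\le1$.

Apply Lemma \ref{lem:dens} to $Z'$ and to $(Z',y)$, and integrate the latter density over $|y|\le k$. On $Q_J$, the relative densities of the marginals of $\nu_0$ and $\gamma_0$ then differ by at most $e^{-cK}$. The same is true after restriction to $\{|y|>k\}$. For $\gamma_0$, the restricted relative density is at most
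\[
\gamma(|y|>k\mid M_J)\le2e^{-ck^2}.
\]
Indeed, on $Q_J$ the variable $y$ is either conditionally Gaussian with mean zero and variance at most one, or is independent of $M_J$ and obeys Bernstein's inequality. A union bound over $y$ shows that imposing the rest of $Q$ lowers either relative density by at most $Cn^2e^{-ck^2}$. This proves \eqref{eq:uJ}.

The $u_J$ are marginals of one signed measure, so they are consistent. Define
\[
g=\sum_{|J|\le k}\ \sum_{J'\subset J}(-1)^{|J\setminus J'|}u_{J'} .
\]
Each inner sum has mean zero in every row belonging to $J$. By M\"obius inversion, $\E_\gamma[g\mid M_J]=u_J$ for $|J|\le k$. Also $\|g\|_\infty\le(2n+1)^kCn^2e^{-ck^2}\le1/n$. Set
\[
\nu^\sharp=\gamma+\Big(1-\frac1n\Big)\big(\nu_0|_Q-\gamma_0|_Q-g\gamma\big).
\]
Its marginals on at most $k$ rows are those of $\gamma$; in particular its total mass is one. Since $\gamma_0|_Q\le\gamma$ and $|g|\le1/n$, we have $\nu^\sharp\ge(1-\frac1n)\nu_0|_Q\ge0$. Finally, $\nu_0|_Q\le\nu$ and $\nu_0(Q)=\gamma_0(Q)+u_\emptyset=1-o(1)$. So $\nu^\sharp$ is a probability measure within $o(1)$ of $\nu$.
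\end{proof}

\section{Proof of the Main Theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Take $c=c_0/6$, so that $n^c\le\lfloor K^{1/5}\rfloor$ for large $n$. Fix $\eps$, and apply Theorem \ref{thm:mom} followed by Proposition \ref{prop:ind}. For all large $n$ we obtain a random matrix $M$ such that $A_n=\sqrt n\,M$ satisfies (I1), and $d_W(\mu_M,\mu)\le C\eps$ with probability at least $1-2\eps$. Let $\eps=\eps_n$ tend to zero sufficiently slowly. For the finitely many remaining $n$, take $A_n=X_n$.

(b) Fix $z\in\C$ and $\eta>0$. The function $x\mapsto\log(e^{2x}+\eta^2)$ is convex and increasing. Weyl's inequalities therefore give
\[
\int\log(|w-z|^2+\eta^2)\,\mu_{A_n/\sqrt n}(dw)\le\frac1n\sum_i\log(s_i(W)^2+\eta^2).
\]
The integrand on the left is continuous and bounded below. Truncating it from above and using Lemma \ref{lem:MP}, we obtain
\[
\int\log(|w-z|^2+\eta^2)\,\mu(dw)\le\int\log(t^2+\eta^2)\,\varsigma_z(dt)<\infty .
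\]
Let $\eta\downarrow0$. By \eqref{eq:pot}, $U_\mu(z)\le U_\omega(z)$. Averaging this over the unit circle gives $\int\log^+|w|\,\mu(dw)\le0$, so $\mu$ is supported in $\D$.
\end{proof}

For Theorem \ref{thm:pos} we use the replacement principle of Tao and Vu \cite[Theorem 2.1]{TV}, with the Ginibre ensemble as the comparison. It gives $\mu_{A_n/\sqrt n}\to\omega$ in probability provided that $n^{-2}\|A_n\|_\HS^2$ is bounded in probability and that, for almost every $z$,
\begin{equation}\label{eq:det}
\frac1n\log|\det(A_n/\sqrt n-z)|\to U_\omega(z)\quad\text{in probability.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
We may assume $k_n\le n^2$. The first condition holds because $\E\|A_n\|_\HS^2=n^2$. Fix $z$ and $0<\delta<1$. By Proposition \ref{prop:small}, $s_n(W)>\eta_*$ with probability tending to one. On that event, for large $n$,
\[
\frac1n\log|\det W|=\frac1n\sum_i\log\max(s_i(W),\delta)-\frac1n\int_{\eta_*}^\delta\mc N(\eta)\,\frac{d\eta}\eta .
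\]
By Lemma \ref{lem:MP}, the first term tends in probability to $\int\log\max(t,\delta)\,\varsigma_z(dt)$. By Proposition \ref{prop:small}, the subtracted term has expectation at most $C\delta+C(\log n)^2/n$. Let $n\to\infty$ and then $\delta\to0$. In view of \eqref{eq:pot}, this proves \eqref{eq:det}.
\end{proof}

\end{document}
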